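# A Short Proof of Equilibrium Uniqueness in the Budgeted Pricing Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, Lev and Strangway studied vendors who each price one item for a single buyer with a budget. Their main theorem concerns an additive buyer whose total value exceeds the budget. It states that, under their *relative valuation constraint*, there is exactly one pure Nash equilibrium. In this equilibrium the market clears, the budget is spent, and all items give the buyer the same surplus.

We give a short proof in which uniqueness follows from a single exchange argument. The same argument gives the converse, that a market clearing equilibrium requires the constraint. We also give a short proof of their characterization of market clearing equilibria for monotone submodular valuations, and supply a hypothesis missing from its existence statement.

## 1 Introduction

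Vendors who sell to the same customer compete even when their goods are unrelated, because money spent on one good cannot be spent on another. Online, where vendors may know a customer well and can see one another's offers, it is natural to ask where this competition leaves the prices.

Borodin, Lev and Strangway [3] treated this question as a full information game. Each vendor posts a price for one item, and the buyer takes the best bundle that the budget allows. For an additive buyer whose total value exceeds the budget, they showed that there is a unique pure Nash equilibrium (PNE) provided no item's value is too far below the average. In it, every vendor gives the same discount from the value of its item, and the prices add up to the budget.

It is easy to check that these prices form an equilibrium. The work lies in excluding all other prices, and that is the part we simplify.

### 1.1 Our Contributions

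We first reprove Theorem 1 of [3] in full, for any rule by which the buyer breaks ties. The uniqueness proof in [3] constructs three different deviations, according to whether the prices sum to less than, more than, or exactly the budget. The second of these also needs an averaging bound and an algebraic lemma that transfers the constraint to subsets of the items.

We use one deviation and need neither the bound nor that lemma. The idea is to compare all prices with the candidate equilibrium. A suitable vendor who earns less than its candidate price asks for slightly more than it earns. If the buyer then cannot afford to add this vendor's item, some item in the buyer's bundle must be priced above its own candidate price. Exchanging the two items is both affordable and an improvement.

The same argument shows that the constraint is necessary for market clearing (Theorem 2 of [3]). It also shows that every vendor in the "base set" of [3] is paid in every equilibrium (Lemma 5 there). Each of these has a separate proof in [3].

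Finally, we use the same comparison of prices to characterize market clearing equilibria for monotone submodular valuations (Theorems 3 and 4 of [3]). The claim in [3] that the budget is spent requires the marginal values to sum to at least the budget, and our statement accounts for this. We do not revisit the welfare bounds of [3].

### 1.2 Previous Work

The game without a budget is due to Babaioff, Nisan and Paes Leme [2]. They showed that, with a submodular buyer, each vendor earns its marginal value in every PNE. Their starting point is that an item priced below its marginal value is always sold, and our Lemma 1 plays a similar role under a budget. Lev et al. [6] extended the game to vendors with several items, and Borodin and Rakheja [4] to several buyers. Chaudhury et al. [5] study budgeted buyers of divisible goods.

The closest work is [3], which contains the only earlier proof of the theorem known to us. The equilibrium prices, the arguments that they form an equilibrium, and the idea of one vendor displacing another all come from that paper. What we add is the choice of the displaced item by comparison with the candidate prices, which merges the cases into one. The candidate prices are also the awards of the classical constrained equal losses rule, with the values as claims and the budget as the estate [1, 7]. Our proofs do not rely on any result from these works.

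## 2 Preliminaries

There is a set $N$ of $n$ vendors. Vendor $i$ owns the indivisible item $i$ and chooses a price $p_i\ge 0$. For a vector $x$ and a set $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$. We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$.

### 2.1 The Buyer

The buyer has a budget $B>0$ and a monotone valuation $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. We consider two classes of valuations.

- **Additive:** $v(S)=\sum_{i\in S}v_i$.
- **Submodular:** $v(S+i)-v(S)\ge v(T+i)-v(T)$ whenever $S\subseteq T$ and $i\notin T$.

A bundle $S$ is *affordable* at prices $p$ if $p(S)\le B$. The buyer takes an affordable bundle $X_p$ that maximizes
$$u(S,p)=v(S)-p(S).$$
Ties are broken by an arbitrary fixed rule. The buyer is *maximal* if the rule always picks an optimal bundle of largest size. We need this convention only in one case of Theorem 3.

### 2.2 Vendor Utility and Equilibrium

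Vendor $i$ *earns* $p_i$ if $i\in X_p$, and $0$ otherwise. A price vector is a *PNE* if no vendor can earn more by changing only its own price. As in [3], it is *market clearing* if $X_p=N$ and all prices are positive.

## 3 Additive Valuations

In this section $v$ is additive and $v(N)>B$. We call $v_i-p_i$ the *surplus* of item $i$, so the buyer takes an affordable bundle of greatest total surplus.

### 3.1 A Unique PNE

**Definition 1** ([3]). The *relative valuation constraint* holds if $B>\sum_{j\ne i}(v_j-v_i)$ for every $i\in N$. Equivalently,
$$v_i>\frac{v(N)-B}{n}\qquad\text{for every } i\in N.$$

**Theorem 1.** *Let $v$ be additive with $v(N)>B$, and suppose the relative valuation constraint holds. Put*
$$t=\frac{v(N)-B}{n},\qquad c_i=v_i-t .$$
*Then $c$ is the one and only PNE. Its prices are positive and sum to $B$, every item has the same surplus $t$, and $X_c=N$.*

The exchange argument is the following lemma. The maximum in its statement matters only in Section 3.2.

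**Lemma 1.** *Let $t>0$ be such that the prices $c_j=\max\{v_j-t,0\}$ sum to $B$. Suppose that at prices $p$ some vendor $i$ earns $r<c_i$. If $r=0$ or $p(N)\le B$, then $p$ is not a PNE.*

*Proof.* Choose $\varepsilon>0$ smaller than $c_i-r$ and than every positive entry of $p$. Let vendor $i$ change its price to $r+\varepsilon$, and call the new price vector $q$. Since $q_i<c_i=v_i-t$, item $i$ now has surplus above $t$. We show that it is sold.

Suppose instead that $S=X_q$ omits $i$. The bundle $S+i$ has more surplus than $S$, so it is not affordable. Hence
$$c(S+i)\;\le\; B\;<\;q(S+i)\;=\;p(S)+r+\varepsilon\;\le\; B+\varepsilon. \tag{1}$$
The last inequality holds when $r=0$ because $S$ is affordable, and when $p(N)\le B$ because $r\le p_i$.

By (1), some $j\in S+i$ has $q_j>c_j$, and $j\ne i$ because $q_i<c_i$. Item $j$ has surplus below $t$, so $S+i-j$ has more surplus than $S$. The price $q_j=p_j$ is positive and so exceeds $\varepsilon$, which by (1) makes $S+i-j$ affordable. This contradicts the choice of $S$. ∎

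*Proof of Theorem 1.* The hypotheses give $t>0$ and $c_i>0$ for all $i$. Also $c(N)=v(N)-nt=B$.

**Existence.** At $c$ the set $N$ is affordable and every item has surplus $t>0$, so $X_c=N$. No vendor gains by lowering its price. If vendor $i$ raises its price, then $N$ becomes unaffordable and the surplus of $i$ falls below $t$. Every affordable bundle containing $i$ then has surplus less than $(n-1)t$, which the affordable bundle $N-i$ attains. So $i$ is not sold, and $c$ is a PNE.

**Uniqueness.** Let $p$ be a PNE. By Lemma 1 no vendor earns $0$, so all items are sold and $p(N)\le B$. By Lemma 1 again, $p_i\ge c_i$ for every $i$. Since $c(N)=B$, it follows that $p=c$. ∎

### 3.2 Non Market Clearing PNE and the Necessity of the Constraint

Lemma 1 remains available when the constraint fails. The function
$$f(x)=\sum_{j\in N}\max\{v_j-x,0\}$$
decreases continuously and strictly from $v(N)>B$ to $0$ on $[0,\max_j v_j]$. So there is a unique $t>0$ with $f(t)=B$. Put $c_j=\max\{v_j-t,0\}$ and $L=\{j: v_j>t\}$.

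The set $L$ is the *PNE base set* of [3]. Indeed, the greedy construction there admits item $i$ exactly when $f(v_i)<B$, that is, when $v_i>t$. The case $r=0$ of Lemma 1 says that every vendor in $L$ earns a positive amount in every PNE, which is Lemma 5 of [3].

**Theorem 2.** *Let $v$ be additive with $v(N)>B$, and suppose the relative valuation constraint fails. Then no PNE is market clearing, and infinitely many price vectors are PNE.*

*Proof.* We have $L\ne N$, since otherwise $t=(v(N)-B)/n$ and the constraint would hold. A market clearing PNE $p$ has $p(N)\le B=c(N)$, and Lemma 1 gives $p_i\ge c_i$ for all $i$. So $p=c$, which is impossible because $c$ has a zero entry.

For the second claim, price each $i\in L$ at $c_i$ and each other item anywhere above $B$. The buyer takes $L$, so every vendor $i$ earns $c_i$. Suppose one vendor $i$ deviates to a price above $c_i$, which puts its surplus below $t$. An affordable bundle containing $i$ is then a proper subset of $L+i$, so it misses some $j\in L-i$. Exchanging $i$ for $j$ gives a subset of $L-i$, which is affordable and has more surplus. So $i$ is not sold, and all these price vectors are PNE. ∎

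The equilibria just constructed differ from one another, and from the one in Lemma 4 of [3], only in the prices of vendors who earn nothing. Theorems 1 and 2 together give the following.

**Corollary 1.** *For additive $v$ with $v(N)>B$, these statements are equivalent:*

1. *The relative valuation constraint holds.*
2. *There is a market clearing PNE.*
3. *Exactly one price vector is a PNE.*

## 4 Market Clearance for Monotone Submodular Valuations

Now let $v$ be monotone and submodular, with no assumption relating $v(N)$ to $B$. Marginal values take the place of the $v_i$. Put
$$m_i=v(N)-v(N-i),\qquad t=\max\Big\{\frac{m(N)-B}{n},\,0\Big\},\qquad c_i=m_i-t,$$
so that $c(N)=\min\{m(N),B\}$.

By submodularity, adding a missing item $k$ to any bundle raises its value by at least $m_k$. Adding the missing items one at a time gives, for all $S$ and $p$,
$$u(S,p)\;\le\; u(N,p)-\sum_{k\notin S}(m_k-p_k). \tag{2}$$
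Equality holds when $S$ misses just one item.

**Theorem 3.** *Let $v$ be monotone submodular with $c_i>0$ for all $i$. If $m(N)\le B$, assume also that the buyer is maximal. Then $c$ is a market clearing PNE.*

*Proof.* At $c$ the set $N$ is affordable, and (2) gives $u(S,c)\le u(N,c)-t$ for all $S\ne N$. So $X_c=N$, using maximality if $t=0$. No vendor gains by lowering its price.

Let $q$ arise from vendor $i$ raising its price, and let $S$ be a bundle that contains $i$ and is affordable at $q$. Then
$$u(S,q)<u(S,c)\le u(N,c)-t=u(N-i,q).$$
The middle inequality also holds for $S=N$, because then $c(N)<q(N)\le B$, which forces $t=0$. Since $N-i$ is affordable, $i$ is not sold. ∎

**Theorem 4.** *Let $v$ be monotone submodular. Every market clearing PNE $p$ equals $c$. In particular $m_i-p_i$ is the same for all $i$, and no market clearing PNE exists unless all $c_i$ are positive.*

*Proof.* The buyer takes $N$, so $p(N)\le B$. Also $p_k\le m_k$ for every $k$, since otherwise $N-k$ would be better. Hence $p(N)\le c(N)$.

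Suppose $p\ne c$. Then some $i$ has $p_i<c_i$. By (2), every bundle omitting $i$ has utility less than $u(N,p)-t$. It suffices to find a bundle $T$ containing $i$ with
$$p(T)<B\qquad\text{and}\qquad u(T,p)\ge u(N,p)-t .$$
After a small increase in $p_i$, such a $T$ is still affordable and still beats every bundle omitting $i$. So $i$ is still sold, contradicting that $p$ is a PNE.

If $p(N)<B$, take $T=N$. Otherwise $p(N)=B\ge c(N)$, so some $j\ne i$ has $p_j>c_j$, and we take $T=N-j$. It costs $B-p_j<B$, and its utility is $u(N,p)-(m_j-p_j)>u(N,p)-t$. ∎

When $m(N)\ge B$, positivity of the $c_i$ is the relative valuation constraint for the numbers $m_i$, and $c(N)=B$. Theorem 3 is then Theorem 3 of [3]. When $m(N)<B$ we have $c=m$, the equilibrium of [2]. Theorem 3 of [3], as printed, asserts that the budget is spent without assuming $m(N)\ge B$. That assumption cannot be omitted, even when $v(N)>B$.

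**Example 1.** Let $N=\{1,2\}$, $v(\{1\})=v(\{2\})=2$, $v(N)=3$ and $B=5/2$. The marginal values $m_1=m_2=1$ satisfy the constraint. However, the buyer takes both items only if each costs at most $1$, so no market clearing prices sum to $B$.

## 5 Conclusion and Future Work

For an additive buyer whose total value exceeds the budget, one exchange argument shows that the relative valuation constraint makes the equilibrium unique, and that market clearing requires the constraint. The same comparison with the candidate prices determines the market clearing equilibria for monotone submodular buyers.

Lemma 1 says nothing about a vendor with positive earnings when the posted prices sum to more than $B$. This restriction is necessary. In Example 2 of [3], where $v=(2.5,1.5,1.4)$ and $B=1$, the prices $(0.9,0.1,0.9)$ form a PNE in which vendor 1 earns less than $c_1=1$. We have not classified equilibria of this kind, and it would be interesting to find an equally simple description of them.
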